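# Balanced Clustered Sampling: Variance Reduction in Federated Learning by Client Selection Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast federated averaging (FedAvg) can converge when the server's only freedom is to choose which $m$ of the $n$ clients take part in each round. Clustered sampling draws these clients independently, and heterogeneity then costs order $\epsilon^{-4}$ rounds to reach gradient norm $\epsilon$. Epoch-based orderings such as GraB lower this cost to $\epsilon^{-3}$, but their bounds contain a further $n/(m\epsilon^2)$ rounds. We propose *balanced clustered sampling*, which keeps the distributions, aggregation and communications of clustered sampling and only couples the draws. For smooth nonconvex losses and equal client weights, we prove that sampling then costs order $H/(m\epsilon^3)+n^{2/3}/(m\epsilon^2)$ rounds, without logarithmic factors. One can take $H=\kappa\sqrt r$ when the deviations of the client gradients from their mean have norm at most $\kappa$ and rank at most $r$. We also prove that no selection rule improves the first term. The analysis covers local steps, stochastic gradients and unequal weights.

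## 1 Introduction

In federated learning (FL), a server trains a model on data that remain with its clients. Since communication is expensive, FedAvg (McMahan et al., 2017) contacts only a few clients per round and averages the models they return. When the clients hold different data, the choice of participants becomes a source of noise.

Fraboni et al. (2021a) introduced clustered sampling to reduce this noise. Their main theorem shows that it satisfies the same convergence bound as multinomial (MD) sampling. In the worst case, the contribution of heterogeneity to the mean squared gradient still decays as $T^{-1/2}$ after $T$ rounds.

Later work obtained $T^{-2/3}$ by visiting every client once per epoch, in a random or optimized order. For nonconvex losses, these guarantees are never better than the better of two elementary methods, independent sampling and full gradient descent. Methods known to beat both, such as SAGA, modify the update with control variates.

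We show that selection alone can beat both. Our scheme uses past client updates only to decide who participates next. It improves the epoch term from $n$ to $n^{2/3}$, and its $T^{-2/3}$ term is optimal among all selection rules.

Section 2 reviews the setting and the known guarantees. Section 3 defines balanced clustered sampling and states its convergence theorem. Section 4 gives an implementation that needs only sample sizes, and Section 5 gives one that uses the similarity of client updates. Section 6 states the lower bound. The proofs of the convergence theorem and of the lower bound are in the appendices.

## 2 Related Work

We first fix the framework. Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants only, and $e_i$ denotes a standard basis vector.

### 2.1 Aggregation of local updates

The objective is $\mathcal L=\sum_{i=1}^np_i\mathcal L_i$ on $\mathbb R^d$, where the weights $p_i>0$ sum to one. We assume $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$.

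In round $t$ the server makes $m$ selections, possibly with repetitions. Each selection triggers $N$ SGD steps from $\theta^t$, with learning rate $\eta$ and fresh batches, and yields a model $\theta_k^{t+1}$. Its *representative gradient* is $R_k=(\theta^t-\theta^{t+1}_k)/(\eta N)$. The server sets
$$\theta^{t+1}=\theta^t-\frac\gamma m\sum_{k=1}^mR_k,\qquad \gamma=\eta_g\eta N. \tag{1}$$
We allow any server learning rate $\eta_g\ge1$. The choice $\eta_g=1$ is the plain average used by Fraboni et al. (2021a).

### 2.2 Sampling of clients

Clustered sampling makes the $k$-th selection from a distribution $W_k$, independently of the others, where
$$\sum_{k=1}^mW_k(i)=mp_i\quad\text{for every } i. \tag{2}$$
MD sampling is the case $W_k=p$. We fix arbitrary distributions satisfying (2).

### 2.3 FL convergence with clustered sampling

**Assumption 1 (Smoothness).** Every $\nabla\mathcal L_i$ is $L$-Lipschitz.

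**Assumption 2 (Gradient noise).** Given the past, each stochastic gradient is unbiased and has mean squared error at most $\sigma^2$.

**Assumption 3 (Dissimilarity).** For some $\beta\ge1$ and $\kappa\ge0$, and all $\theta$,
$$\sum_ip_i\|\nabla\mathcal L_i(\theta)\|^2\le\beta^2\|\nabla\mathcal L(\theta)\|^2+\kappa^2.$$

Write $\mathrm{Err}_T=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2$. A run has *accuracy* $\epsilon$ if $\mathrm{Err}_T\le\epsilon^2$.

**Theorem 1 (Fraboni et al., 2021a, Theorem 2).** *Under Assumptions 1 to 3, clustered sampling with $\eta_g=1$ and $\eta=\sqrt{m/(NT)}$ gives $\mathrm{Err}_T=\mathcal O(1/\sqrt{mNT})+\mathcal O(mN/T)$.*

The constant in the first term depends on $N$ and $\kappa$. Explicit analyses of independent sampling contain a term $\gamma L\kappa^2/m$, which here equals $LN\kappa^2/\sqrt{mNT}$ (Karimireddy et al., 2020; Yang et al., 2021; Fraboni et al., 2021b). Wang et al. (2026) weaken the assumptions and retain a sampling term of order $1/\sqrt{mT}$.

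### 2.4 Comparison with later schemes

Participation organized in epochs removes this term (Wang and Ji, 2022; Cho et al., 2023). The work closest to ours is GraB (Lu et al., 2022; Cooper et al., 2023), which orders each epoch by balancing the gradients of the previous one. Li et al. (2025) adapted it to client ordering in FL. Carrell et al. (2025) replaced the dimension in such reordering guarantees by an approximate rank.

To compare the bounds, let $\mathcal C_r$ be the following class of problems. The weights are $p_i=1/n$, Assumptions 1 and 2 hold, and at every $\theta$ the vectors $\nabla\mathcal L_i(\theta)-\nabla\mathcal L(\theta)$ have norm at most $\kappa$ and span at most $r$ dimensions. Their span may vary with $\theta$, and $r=\min(n,d)$ imposes no restriction on it. Assumption 3 then holds with $\beta=1$.

For $m=N=1$, $\sigma=0$ and $\epsilon^2\le\kappa^2\le L\Delta$, the bounds on the number of rounds are of order $L\Delta/\epsilon^2$ times the following factors.

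| Scheme | Factor |
|---|---|
| MD or clustered sampling | $\kappa^2/\epsilon^2$ |
| Reshuffling (Mishchenko et al., 2020) | $n+\sqrt n\,\kappa/\epsilon$ |
| GraB (Li et al., 2025, Table 1), up to logarithms | $(\tilde L/L)\,n+(L_{2,\infty}/L)\,\kappa/\epsilon$ |
| **This work** | $\min\{n^{2/3}+\sqrt r\,\kappa/\epsilon,\ \kappa^2/\epsilon^2\}$ |
| **Lower bound for every rule** (Theorem 5) | $\min\{\sqrt r\,\kappa/\epsilon,\ \kappa^2/\epsilon^2\}$ |

Here $\tilde L\ge L$, and $L_{2,\infty}$ is the smoothness constant from $\ell_\infty$ to $\ell_2$. The ratio $L_{2,\infty}/L$ is small on some problems, but Assumption 1 allows it to reach $\sqrt d$. Koloskova et al. (2024) remove the additive $n$ for fixed orders, while their coefficient of $\kappa/\epsilon$ still grows with $n$.

SCAFFOLD (Karimireddy et al., 2020) and FedVARP (Jhunjhunwala et al., 2022) add control variates to the update. They lie outside the framework (1), and our claims of improvement concern that framework.

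## 3 Balanced clustered sampling

Section 3.1 defines the scheme and states its guarantee. Section 3.2 derives the improvements over the results above.

### 3.1 Definition and convergence

Divide training into blocks of $\tau$ rounds. A block contains $B=m\tau$ slots in chronological order, and slot $s$ is the $k(s)$-th of its round. A *schedule* is a random sequence of clients $I_1,\dots,I_B$. For a family of vectors $z=(z_1,\dots,z_n)$ and $t\le\tau$, define
$$\delta_t(z)=\sum_{s\le mt}z_{I_s}-mt\sum_ip_iz_i,\qquad V(z)=\frac1m\sum_{k=1}^m\mathbb E_{i\sim W_k}\big\|z_i-\mathbb E_{j\sim W_k}z_j\big\|^2.$$
The function $\sqrt V$ is a seminorm, unchanged by adding a common vector to all $z_i$. By (2), $V(z)\le\sum_ip_i\|z_i\|^2$. Independent draws give $\mathbb E\|\delta_t(z)\|^2=mtV(z)$, which grows with $t$.

*Features* are vectors $u_1,\dots,u_n$ of Euclidean norm at most one. For a matrix $A$, we write $Au$ for the family $(Au_i)_i$.

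**Definition 1.** A schedule is *balanced for $u$* if each $I_s$ has law $W_{k(s)}$ and, for all $z$, $A$ and $t\le\tau$,
$$\mathbb E\|\delta_t(z)\|^2\le C_0\big(\|A\|_F^2+B\,V(z-Au)\big), \tag{3}$$
where $C_0$ is the absolute constant of Theorem 3.

Thus the part of $z$ explained by the features does not accumulate, and the remainder obeys the same bound as a block of independent draws, up to $C_0$. We borrow the word "balanced" from survey sampling (Deville and Tillé, 2004).

*Balanced clustered sampling* chooses features at the start of each block, draws a balanced schedule, and runs (1). Given the history at the start of the block, client $i$ has expected aggregation weight $p_i$ in every round. For $\tau=1$ this is the unbiasedness required by Fraboni et al. (2021a). For $\tau>1$ it is weaker, since a selection is correlated with earlier rounds of its block. Theorem 5 shows that this weakening is necessary for the fastest rate.

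We measure heterogeneity by a factorization norm, of the kind used by Edmonds et al. (2020).

**Definition 2.** A pair $(H,\rho)$ is *admissible* if for every $\theta$ there are a matrix $A$ and features $u$ with
$$\|A\|_F\le H,\qquad V\big((\nabla\mathcal L_i(\theta)-Au_i)_i\big)\le\rho^2+\beta^2\|\nabla\mathcal L(\theta)\|^2. \tag{4}$$

Admissible pairs with $\rho=0$ exist without any further assumption.

**Proposition 1.** *Under Assumption 3, the pairs $(0,\kappa)$ and $(\kappa/\sqrt{\min_ip_i},\,0)$ are admissible with $u_i=e_i$. On $\mathcal C_r$, the pair $(\kappa\sqrt r,0)$ is admissible.*

*Proof.* Let $v_i=\nabla\mathcal L_i(\theta)-\nabla\mathcal L(\theta)$ and $S^2=\sum_ip_i\|v_i\|^2$, so that $S^2\le\kappa^2+\beta^2\|\nabla\mathcal L(\theta)\|^2$. We may assume $S>0$. For the first pair, take $A=0$. For the second, let $A$ have columns $\min(1,\kappa/S)v_i$. Then $\|A\|_F^2\le\kappa^2/\min_ip_i$, and the residual has $V\le(S-\kappa)_+^2\le\beta^2\|\nabla\mathcal L(\theta)\|^2$. For the third, take $u_i=v_i/\kappa$ and let $A$ be $\kappa$ times the orthogonal projection onto their span. ∎

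Set
$$\bar n=\Big(\sum_i\frac1{p_i}\Big)^{1/2},\qquad \zeta^2=\sum_i\Big(p_i+\frac1n\Big)\|\nabla\mathcal L_i(\theta^0)\|^2.$$
We have $\bar n\ge n$, with equality for equal weights. Our main result is proved in Appendix A.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumptions 1 to 3 hold, that $\tau\le T$, and that*
$$\gamma L\le c\min\Big\{\frac1\tau,\ \frac m{\beta^2},\ \frac m{\bar n^{2/3}}\Big\},\qquad \eta L\beta\sqrt{N(N-1)}\le c. \tag{5}$$

*(a) Balanced clustered sampling based on similarity (Algorithm 2) satisfies, simultaneously for all admissible $(H,\rho)$,*
$$\mathrm{Err}_T\lesssim\frac\Delta{\gamma T}+\frac{\gamma L}m\Big(\frac{\sigma^2}N+\rho^2+\frac{H^2}{m\tau}\Big)+\eta^2L^2(N-1)(\sigma^2+N\kappa^2)+\frac{n^{1/3}\zeta^2}{mT}. \tag{6}$$

*(b) For pairs admissible with $u_i=e_i$, the condition on $\bar n$ in (5) and the last term of (6) can be dropped. This also holds if every block uses the features $u_i=e_i$.*

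### 3.2 Improvements provided by balancing

We first return to the parameters of Theorem 1.

**Corollary 1.** *Let $\eta_g=1$, $\eta=\sqrt{m/(NT)}$ and $\tau=\lfloor c/(\gamma L)\rfloor$. Let $(H,0)$ be admissible, and let $T$ be large enough for (5) and $1\le\tau\le T$ to hold. Then*
$$\mathrm{Err}_T\lesssim\frac{\Delta+L\sigma^2}{\sqrt{mNT}}+\frac{mNL^2}T\Big(\frac{\sigma^2}N+\kappa^2+\frac{H^2}{m^2}\Big)+\frac{n^{1/3}\zeta^2}{mT}.$$

*Proof.* Substitute $\gamma=\sqrt{mN/T}$ and $1/\tau\lesssim\gamma L$ in (6). ∎

Under the assumptions of Theorem 1, heterogeneity has therefore left the leading term. On $\mathcal C_r$, taking $m\ge\sqrt r$ makes the sampling contribution $H^2/m^2$ no larger than the contribution $\kappa^2$ of client drift.

**Corollary 2.** *Let $\beta=1$ and $\epsilon^2\le L\Delta$. With suitable $\eta$ and $\tau$, accuracy $\epsilon$ is reached in*
$$T\lesssim\frac{L\Delta}{\epsilon^2}\left[1+\frac{\sigma^2/N+\rho^2}{m\epsilon^2}+\frac H{m\epsilon}+\frac{\bar n^{2/3}}m+\mathbf 1_{N>1}\frac{\kappa+\sigma/\sqrt N}{\eta_g\epsilon}\right]+\frac{n^{1/3}\zeta^2}{m\epsilon^2} \tag{7}$$
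*rounds. With $\tau=1$, the same holds with $H/(m\epsilon)$ replaced by its square.*

*Proof.* Let $1/(\gamma L)$ be a large constant times the bracket, and take $\tau=\lfloor c/(\gamma L)\rfloor$ or $\tau=1$. Since $\eta N=\gamma/\eta_g$, condition (5) holds and the two middle terms of (6) are a small multiple of $\epsilon^2$. Taking $T$ to be a large multiple of $\Delta/(\gamma\epsilon^2)+n^{1/3}\zeta^2/(m\epsilon^2)$ controls the other two terms and ensures $T\ge\tau$. ∎

On $\mathcal C_r$ we have $\zeta^2\le2\kappa^2+4L\Delta$, so (7) and Theorem 2(b) give our entry in the table. For example, let $L=\Delta=\kappa=1$, $r=\mathcal O(1)$ and $\epsilon=n^{-1/2}$. Every earlier bound in the table is then at least of order $n^2$, as is the bound on client updates for full gradient descent. Ours is $\mathcal O(n^{5/3})$.

With $\tau=1$, every round is exactly unbiased, and the sampling variance $\kappa^2/m$ is replaced by $H^2/m^2$. The speedup in $m$ is then quadratic.

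## 4 Balanced sampling based on sample size

We construct balanced schedules for arbitrary features. With $u_i=e_i$, the construction needs only the distributions $W_k$, which can be computed from sample sizes. It relies on one external result.

**Lemma 1 (Kulkarni et al., 2024; Aden-Ali, 2026).** *There is an absolute constant $c_0$ such that, for any finite sequence of vectors $v_j$ of Euclidean norm at most one, there are random signs $\varsigma_j$ with $\mathbb E\varsigma_j=0$ and*
$$\mathbb E\Big\langle w,\sum_{j\le l}\varsigma_jv_j\Big\rangle^2\le c_0\|w\|^2\quad\text{for all } w \text{ and } l.$$

Theorem 1 of Kulkarni et al. gives signs whose prefix sums $S_l$ satisfy $\mathbb E\exp(\langle w,S_l\rangle^2/100)\le2$ for unit $w$. Jensen's inequality then gives $c_0=70$. Theorem 1 of Aden-Ali gives a linear-time algorithm for which each $S_l$ is a sum of three standard Gaussian vectors, so that $c_0=9$. In both cases, multiplying all signs by one independent uniform sign centers them.

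Algorithm 1 combines pairwise halving, as in kernel thinning (Dwivedi and Mackey, 2024), with the appended identity coordinates that Harshaw et al. (2024) use to protect against unmodeled covariates.

> **Algorithm 1: Drawing a balanced schedule**
>
> **Input:** features $u$, distributions $W_k$, block length $\tau$. Set $J=\lceil\log_2B\rceil$.
>
> 1. For every slot $s$, draw $2^J$ candidates from $W_{k(s)}$, all independently.
> 2. For $\ell=J,\dots,1$:
>    - Pair consecutive candidates within each slot, and list the pairs $(i_j,i_j')$ in slot order.
>    - Apply Lemma 1 to $v_j=\big((u_{i_j}-u_{i'_j})/\sqrt8,\ e_j/\sqrt2\big)$.
>    - Keep $i_j$ if $\varsigma_j=1$, and $i_j'$ otherwise.
>
> **Output:** the surviving candidate $I_s$ of each slot.

**Theorem 3.** *Algorithm 1 outputs a schedule balanced for $u$, with $C_0=7c_0+2$. With the signs of Aden-Ali, it runs in time polynomial in $B$, $n$ and the dimension of the features.*

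*Proof.* Each $v_j$ has norm at most one. Given the current candidates, each member of a pair survives with probability $1/2$. By induction, every candidate in slot $s$ has law $W_{k(s)}$ at every stage.

Fix $t$. When $2^\ell$ candidates remain per slot, let $\delta^{(\ell)}(z)$ be $2^{-\ell}$ times the sum of $z$ over the candidates in the first $mt$ slots, minus $mt\sum_ip_iz_i$. Then $\delta^{(0)}=\delta_t$. By (2) and independence,
$$\mathbb E\|\delta^{(J)}(z)\|^2=2^{-J}mtV(z)\le V(z).$$
Moreover,
$$\delta^{(\ell-1)}(z)-\delta^{(\ell)}(z)=2^{-\ell}\sum_j\varsigma_j(z_{i_j}-z_{i_j'}),$$
where the sum runs over a prefix of the list of pairs. These increments are martingale differences, so their second moments add. We bound them in two ways.

If $z=Au$, apply Lemma 1 with $w$ equal to each row of $A$, padded with zeros. The increment has second moment at most $8c_04^{-\ell}\|A\|_F^2$. Since $V(Au)\le\|A\|_F^2$,
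$$\mathbb E\|\delta_t(Au)\|^2\le(1+\tfrac83c_0)\|A\|_F^2.$$

For general $z$, apply Lemma 1 to the identity coordinates. This gives $\mathbb E(\sum_j\varsigma_jw_j)^2\le2c_0\sum_jw_j^2$ on every prefix, conditionally on the candidates. The increment therefore has second moment at most $2c_04^{-\ell}\sum_j\mathbb E\|z_{i_j}-z_{i_j'}\|^2$. Each slot has $2^{\ell-1}$ pairs, and each pair contributes at most four times the variance of $z$ under $W_{k(s)}$. The bound is thus at most $4c_02^{-\ell}BV(z)$, and
$$\mathbb E\|\delta_t(z)\|^2\le(1+4c_0)BV(z).$$

Write $z=Au+(z-Au)$. The Minkowski and Cauchy–Schwarz inequalities now give (3). Finally, fewer than $2B^2$ pairs are signed in total, which gives the running time. ∎

## 5 Balanced sampling based on similarity

To benefit from a small $H$, the features must describe the current gradients, which the server does not know. Following Fraboni et al. (2021a), we store one representative gradient $G_i$ per client. We fit features to this table by solving
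$$(\hat A,\hat u)\in\operatorname*{arg\,min}_{A\in\mathbb R^{d\times n},\ \|u_i\|\le1}\ \|A\|_F^2+B\,V(G-Au). \tag{8}$$
Restricting features to $\mathbb R^n$ loses nothing, because one can project onto their span. By Gram factorization, (8) is equivalent to the convex program
$$\min\ \operatorname{tr}P+B\,V(G-Y)\quad\text{subject to}\quad\begin{pmatrix}P&Y\\Y^\top&Z\end{pmatrix}\succeq0,\quad Z_{ii}\le1.$$
It requires no knowledge of $H$, $\rho$ or $r$.

> **Algorithm 2: Balanced clustered sampling based on similarity**
>
> Initialize $G_i=0$ for all $i$. For each block:
>
> 1. Solve (8).
> 2. Draw a schedule by Algorithm 1, with features $u_i=(\hat u_i,e_i)/\sqrt2$.
> 3. Run $\tau$ rounds of (1) with this schedule.
> 4. For each client $i$ selected at least $Bp_i/2$ times, replace $G_i$ by the average of its representative gradients in the block.

**Theorem 4.** *Given the table $G$, the schedule of Algorithm 2 satisfies, for every family $z$, matrix $A$, features $u^*$ and $t\le\tau$,*
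$$\mathbb E\|\delta_t(z)\|^2\le6C_0\Big(\|A\|_F^2+B\,V(z-Au^*)+B\sum_ip_i\|G_i-z_i\|^2\Big). \tag{9}$$

*Proof.* Apply (3) with the matrix $\sqrt2(\hat A,0)$. Then use the seminorm property and the optimality in (8):
$$\begin{aligned}\mathbb E\|\delta_t(z)\|^2&\le2C_0\big(\|\hat A\|_F^2+BV(G-\hat A\hat u)+BV(z-G)\big)\\&\le2C_0\big(\|A\|_F^2+BV(G-Au^*)+BV(z-G)\big)\\&\le2C_0\big(\|A\|_F^2+2BV(z-Au^*)+3BV(z-G)\big).\end{aligned}$$
Conclude with $V(z-G)\le\sum_ip_i\|G_i-z_i\|^2$. ∎

The error of the table enters (9) with a factor $B$. Bounding the effect of stale gradients by the triangle inequality, as in the analysis of GraB, would give $B^2$. This difference lets the model move faster between two visits to a client, and it is the source of the exponent $2/3$.

## 6 Limits of client selection

A *selection rule* makes $m$ selections per round as any function of the problem, the history of the run and private randomness. It may be biased and may know every local loss. It is *conditionally unbiased* if, given the history, client $i$ is selected $mp_i$ times in expectation in each round.

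**Theorem 5.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $n$ be even, $2m\le n$, $2\le r\le n$ and $\epsilon^2\le c_1\min(L\Delta,\kappa^2)$. Put*
$$X=\frac{\sigma^2}{mN\epsilon^2}+\min\Big\{\frac{\kappa\sqrt r}{m\epsilon},\frac{\kappa^2}{m\epsilon^2}\Big\}+\mathbf 1_{N>1}\frac\kappa{\eta_g\epsilon}.$$
*There is a problem in $\mathcal C_r$, of dimension at most $r+3$, such that for every selection rule and all $\eta\le1/L$ and $\eta_g\ge1$ with $X\ge C_1$, accuracy $\epsilon$ requires*
$$T\gtrsim\frac{L\Delta}{\epsilon^2}X.$$
*For conditionally unbiased rules, the same holds with $\kappa\sqrt r/(m\epsilon)$ replaced by its square in $X$.*

The proof is in Appendix B. The closest earlier result is that of Cha et al. (2023), who give lower bounds on the loss of SGD under arbitrary permutations, without a dependence on the rank.

To compare with Corollary 2, suppose $\kappa^2\le n^{1/3}L\Delta$, and note that $\sigma/(\sqrt N\epsilon)\le\sigma^2/(mN\epsilon^2)+m$. The better of the pairs $(\kappa\sqrt r,0)$ and $(0,\kappa)$ then gives, on $\mathcal C_r$,
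$$T\lesssim\frac{L\Delta}{\epsilon^2}\Big(X+m+\frac{n^{2/3}}m\Big).$$
Hence Algorithm 2 is optimal up to an absolute constant once $X\ge C_1+m+n^{2/3}/m$, which holds for all small enough $\epsilon$. In the same sense, its version with $\tau=1$ is optimal among conditionally unbiased rules. That class contains every clustered sampling scheme.

## 7 Discussion and conclusion

Coupling the draws of clustered sampling removes heterogeneity from the leading term of the FedAvg bound, with no additional communication or client computation. It also reduces the epoch term of ordering methods from $n$ to $n^{2/3}$. Together with the lower bound, this determines the number of rounds achievable by client selection on $\mathcal C_r$ at high accuracy.

We have not shown that the $n^{2/3}$ term is necessary, so a gap remains at intermediate accuracies. The lower bound concerns constant learning rates and the averaged criterion $\mathrm{Err}_T$. Finally, our results are theoretical. The server stores $n$ vectors and solves one convex program per block, and we have not evaluated this cost experimentally.

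## Appendix A. Proof of Theorem 2

We treat each block as one gradient step. Windows of length about $1/(\gamma L)$ were used for a similar purpose by Koloskova et al. (2024).

We may assume $T=K\tau$, since completing the last block at most doubles $T$. Put
$$a=\gamma L\tau,\qquad q=\frac{\gamma L}m=\frac aB,\qquad\lambda^2=\eta^2L^2N(N-1).$$
For $c\le1$, condition (5) and $\bar n\ge n$ imply
$$\max\{a,\ \lambda\beta,\ q\beta^2,\ q^2n,\ q^3\bar n^2\}\le c,\qquad qn\le n^{1/3}. \tag{A1}$$
Until $c$ is fixed at the end, hidden constants do not depend on it. All second moments below are finite by Assumptions 1 and 2. Let $\mathcal R$ denote the right side of (6).

### A.1 Progress over one block

Let $x_b=\theta^{b\tau}$, and let $\mathbb E_b$ be the expectation given the history before the schedule of block $b$ is drawn. Within this block, write $z_i=\nabla\mathcal L_i(x_b)$. Let $y_{s,0},\dots,y_{s,N-1}$ be the points at which slot $s$ evaluates gradients. Its representative gradient is
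$$R_s=z_{I_s}+\xi_s+\varphi_s,\qquad\varphi_s=\frac1N\sum_{j<N}\big(\nabla\mathcal L_{I_s}(y_{s,j})-z_{I_s}\big),$$
where $\xi_s$ is the average of its $N$ gradient noises. Given the schedule, these noises are martingale differences. Hence
$$\mathbb E_b\|\xi_s\|^2\le\frac{\sigma^2}N,\qquad \mathbb E_b\Big\|\sum_{s\le mt}\xi_s\Big\|^2\le\frac{B\sigma^2}N.$$

Define $F_b=\|\nabla\mathcal L(x_b)\|^2$ and
$$Q_b=\max_{t\le\tau}\frac1{B^2}\mathbb E_b\Big\|\delta_t(z)+\sum_{s\le mt}\xi_s\Big\|^2,\qquad D_b=\frac{L^2}{BN}\sum_{s,j}\mathbb E_b\|y_{s,j}-x_b\|^2.$$
Let $F,Q,D$ be the averages of their expectations over $b<K$, and put $\Sigma=F+aQ+D$. We will prove $\Sigma\lesssim\mathcal R$.

Smoothness gives $\frac1B\sum_s\mathbb E_b\|\varphi_s\|^2\le D_b$. We have $\theta^{b\tau+t}=x_b-\gamma\tau U_t$, where
$$U_t=\frac1B\sum_{s\le mt}R_s=\frac t\tau\nabla\mathcal L(x_b)+\frac1B\Big(\delta_t(z)+\sum_{s\le mt}\xi_s\Big)+\frac1B\sum_{s\le mt}\varphi_s.$$
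The middle term has mean zero by (2). Therefore
$$\mathbb E_b\|U_t\|^2\le3(F_b+Q_b+D_b),\qquad\|\mathbb E_bU_\tau-\nabla\mathcal L(x_b)\|^2\le D_b. \tag{A2}$$

**Lemma 2.** *We have $\mathrm{Err}_T\lesssim\Sigma$, and*
$$D\lesssim\mathcal R+c\Sigma,\qquad F\lesssim\mathcal R+D+aQ+c\Sigma. \tag{A3}$$

*Proof.* Smoothness gives $\|\nabla\mathcal L(\theta^{b\tau+t})\|^2\le2F_b+2a^2\|U_t\|^2$. With (A2), this proves the first claim.

For $j\le N-1$, split each local stochastic gradient into its noise, $z_{I_s}$ and a remainder. This gives
$$\mathbb E_b\|y_{s,j}-y_{s,0}\|^2\le3\eta^2\Big(j\sigma^2+j^2\,\mathbb E_b\|z_{I_s}\|^2+jL^2\sum_{l<j}\mathbb E_b\|y_{s,l}-x_b\|^2\Big).$$
By (2) and Assumption 3, the average of $\mathbb E_b\|z_{I_s}\|^2$ over the slots is at most $\beta^2F_b+\kappa^2$. Each $y_{s,0}$ is a global iterate of the block, so (A2) yields
$$D_b\le6a^2(F_b+Q_b+D_b)+6\lambda^2\big(\sigma^2/N+\kappa^2+\beta^2F_b+D_b\big).$$
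Since $\lambda^2(\sigma^2/N+\kappa^2)\le\mathcal R$, this proves the bound on $D$.

Finally, smoothness and (A2) give
$$\mathbb E_b\mathcal L(x_{b+1})\le\mathcal L(x_b)-\frac{\gamma\tau}2\big(F_b-D_b-3a(F_b+Q_b+D_b)\big).$$
Summing over blocks gives $F\le2\Delta/(\gamma T)+D+3a(F+Q+D)$. ∎

### A.2 Error of the stored gradients

Let $G^b$ be the table at the start of block $b$, and put
$$\mathcal E=\frac1K\sum_{b<K}\sum_ip_i\,\mathbb E\|G_i^b-\nabla\mathcal L_i(x_b)\|^2.$$
The next lemma adapts the nonconvex analysis of SAGA (Reddi et al., 2016). Here the refresh of an entry is correlated with the step, and the stored vectors are noisy.

**Lemma 3.**
$$\mathcal E\lesssim\Big(1+\frac nB\Big)\Big(\frac{\zeta^2}K+a^2Q\Big)+\frac{\sigma^2}N+D+a^2\Big(1+\frac{\bar n^2}{B^2}\Big)(F+D).$$

*Proof.* Fix a client $i$ and a block $b$. Let $M_i$ be the number of selections of $i$ in the block. Let $\chi$ be the indicator of $M_i\ge Bp_i/2$, the event on which $G_i$ is refreshed.

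The mean of $M_i$ is $Bp_i$. Applying (3) to the indicator of client $i$, with $A=0$, bounds its variance by $C_0Bp_i$. The Paley–Zygmund inequality gives
$$\pi:=\mathbb E_b\chi\ \ge\ \pi_i:=\frac{Bp_i}{4(Bp_i+C_0)}.$$

Let $\hat x_i^b$ be the starting point of the last block before $b$ in which $G_i$ was refreshed, or $x_0$ if there is none. Define
$$\psi_i^b=\|G_i^b-\nabla\mathcal L_i(\hat x_i^b)\|^2+L^2\|x_b-\hat x_i^b\|^2.$$
Then $\|G_i^b-\nabla\mathcal L_i(x_b)\|^2\le2\psi_i^b$ and $\psi_i^0=\|\nabla\mathcal L_i(\theta^0)\|^2$.

The first term of $\psi_i$ is unchanged when $\chi=0$. When $\chi=1$, we have $M_i\ge1$ and $2M_i\ge Bp_i$, so $3M_i\ge1+Bp_i$. By convexity, its new value is then at most
$$\Xi_i=\frac3{1+Bp_i}\sum_{s:I_s=i}\|\xi_s+\varphi_s\|^2.$$

For the second term, let $w=L(x_b-\hat x_i^b)$. Its new value is
$$\|(1-\chi)w-aU_\tau\|^2=(1-\chi)\|w\|^2-2a\langle w,U_\tau\rangle+2a\chi\langle w,U_\tau\rangle+a^2\|U_\tau\|^2.$$
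We bound the two cross terms by
$$-2a\langle w,\mathbb E_bU_\tau\rangle\le\frac\pi4\|w\|^2+\frac{4a^2}\pi\|\mathbb E_bU_\tau\|^2,\qquad2a\chi\langle w,U_\tau\rangle\le\frac\chi4\|w\|^2+4a^2\|U_\tau\|^2.$$
Neither bound requires independence between $\chi$ and $U_\tau$. Combining them and using $\pi\ge\pi_i$, we get
$$\mathbb E_b\psi_i^{b+1}\le\Big(1-\frac{\pi_i}2\Big)\psi_i^b+\mathbb E_b\Xi_i+5a^2\,\mathbb E_b\|U_\tau\|^2+\frac{4a^2}{\pi_i}\|\mathbb E_bU_\tau\|^2.$$

Take expectations and sum over $b$. Then multiply by $2p_i/(K\pi_i)$ and sum over $i$. We have
$$\frac{p_i}{\pi_i}\lesssim p_i+\frac1B,\qquad\sum_i\frac{p_i}{\pi_i^2}\lesssim1+\frac{\bar n^2}{B^2}.$$
Up to absolute constants, the contributions to $\mathcal E$ are as follows.

- The initial values contribute at most $(1+n/B)\zeta^2/K$.
- The terms $\Xi_i$ contribute at most $\sigma^2/N+D$, because $\sum_i(p_i+1/B)\Xi_i=\frac3B\sum_s\|\xi_s+\varphi_s\|^2$.
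- By (A2), the last two terms contribute at most $a^2(1+n/B)(F+Q+D)$ and $a^2(1+\bar n^2/B^2)(F+D)$.

The inequality $n/B\le1+\bar n^2/B^2$ completes the proof. ∎

### A.3 Conclusion of the proof

Apply Theorem 4 to $z_i=\nabla\mathcal L_i(x_b)$, with the matrix and features given by (4). Adding the gradient noise and averaging over blocks gives
$$aQ\lesssim\frac{aH^2}{B^2}+q\Big(\rho^2+\frac{\sigma^2}N+\beta^2F+\mathcal E\Big)\lesssim\mathcal R+c\Sigma+q\mathcal E. \tag{A4}$$
By Lemma 3, the identity $BK=mT$ and (A1),
$$\begin{aligned}q\mathcal E&\lesssim\frac{(a+qn)\zeta^2}{mT}+(qa+q^2n)\,aQ+\frac{q\sigma^2}N+qD+(qa^2+q^3\bar n^2)(F+D)\\&\lesssim\mathcal R+c\Sigma.\end{aligned}$$
Together with (A3), this gives $\Sigma\le C(\mathcal R+c\Sigma)$ for an absolute constant $C$. Choose $c\le1/(2C)$. Then $\mathrm{Err}_T\lesssim\Sigma\lesssim\mathcal R$, which proves (a).

For (b), let $A$ satisfy (4) with $u_i=e_i$. Apply (3) directly, with the matrix $\sqrt2(0,A)$ for Algorithm 2, or with $A$ for the features $e_i$. This gives (A4) without $\mathcal E$. The condition on $\bar n$ and the term in $\zeta$ were used only to bound $q\mathcal E$, so they can be dropped. ∎

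## Appendix B. Proof of Theorem 5

### B.1 The problem

Let $r'=\min\{r-1,\lfloor c_2\kappa^2/\epsilon^2\rfloor\}$, where $c_2$ is a small absolute constant chosen below. We take $c_1\le\min(c_2,1/16)$, so that $r'\ge1$.

Choose disjoint groups $P_1,\dots,P_{r'}$ of $k=\lfloor n/\max(2m,r')\rfloor$ clients each, and put $\mu=mk/n$. Then
$$\tfrac14\min(1,m/r')\le\mu\le\tfrac12. \tag{B1}$$
Give half of the clients the sign $\varsigma_i=1$ and the others $\varsigma_i=-1$. Let $f(v)=Lv^2/2$ for $v\ge0$ and $f(v)=Lv^2/4$ for $v<0$. Functions with two curvatures were used to exhibit the bias of local steps by Woodworth et al. (2020).

For $\theta=(w,z,x,v_1,v_2)$ with $x\in\mathbb R^{r'}$, set
$$\begin{aligned}\mathcal L_i(\theta)={}&\frac{2\epsilon^2}\Delta w^2+\frac L2\big(z^2+\|x\|^2\big)+f(v_1)+f(v_2)\\&-\frac\kappa2\sum_j\Big(\mathbf 1_{i\in P_j}-\frac kn\Big)x_j-\frac\kappa2\varsigma_i(v_1-v_2).\end{aligned}$$
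Stochastic gradients carry independent $\mathcal N(0,\sigma^2)$ noise in the coordinate $z$ only. Start from $w=\Delta/(\sqrt2\epsilon)$, with all other coordinates zero.

Each loss is $L$-smooth, the second line averages to zero over the clients, and the initial gap is $\Delta$. The gradient deviations have squared norm at most $\kappa^2/4+\kappa^2/2$ and span at most $r'+1\le r$ dimensions. The problem therefore lies in $\mathcal C_r$.

Suppose that $\mathrm{Err}_T\le\epsilon^2$. The initial squared gradient is $8\epsilon^2$, so $T\ge8$. Each round multiplies $w$ by a factor in $[1-4\gamma\epsilon^2/\Delta,\,1]$. If $\gamma T\le\Delta/(8\epsilon^2)$, then $w$ keeps at least half of its initial value and $\mathrm{Err}_T\ge2\epsilon^2$, a contradiction. Hence
$$T>\frac{L\Delta}{8\epsilon^2}\cdot\frac1{\gamma L}. \tag{B2}$$
Let $\alpha=\min(1,\gamma L)$, so that $T\ge2/\alpha$. It suffices to prove $1/\alpha\gtrsim X$. Indeed, for large $C_1$ this forces $\alpha=\gamma L$, and (B2) then gives the theorem.

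### B.2 An inequality over windows

Put $\nu=\min(1,\eta LN)$ and $a=\eta_g(1-(1-\eta L)^N)$. Then $2a\ge\eta_g\nu\ge\alpha$. For a real random sequence $y$, write $\|y\|_T^2=\frac1T\sum_{t<T}\mathbb Ey_t^2$.

Suppose that $y_{t+1}=(1-a)y_t+a\omega_t$. For an integer $1\le\ell\le1/\alpha$,
$$\sum_{l<\ell}\omega_{t+l}=\frac{y_{t+\ell}-y_t}a+\sum_{l<\ell}y_{t+l}.$$
Take root mean squares over the randomness and over $0\le t<T-\ell$, a range of at least $T/2$ values. Since $2/a+\ell\le5/\alpha$, we obtain
$$\|y\|_T^2\ge\frac{\alpha^2}{50}\min_{t<T-\ell}\mathbb E\Big(\sum_{l<\ell}\omega_{t+l}\Big)^2. \tag{B3}$$

### B.3 The three terms of $X$

**Gradient noise.** The coordinate $y=Lz$ of $\nabla\mathcal L$ follows the recursion above. Each $\omega_t$ is a convex combination of $mN$ fresh $\mathcal N(0,\sigma^2)$ variables with deterministic coefficients, so its variance is at least $\sigma^2/(mN)$. With $\ell=\lfloor1/\alpha\rfloor$, (B3) gives $1/\alpha\gtrsim\sigma^2/(mN\epsilon^2)$.

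**Client selection.** Let $M_j^t$ be the number of selections from $P_j$ in round $t$. The coordinate $y=Lx_j$ of $\nabla\mathcal L$ follows the recursion with $\omega_t=\frac\kappa{2m}(M_j^t-\mu)$.

Take $\ell=\lfloor\min\{1/\alpha,1/(2\mu)\}\rfloor$. The counts are integers and $\ell\mu\le1/2$, so every rule satisfies
$$\Big|\sum_{l<\ell}(M_j^{t+l}-\mu)\Big|\ge\ell\mu.$$
Sum (B3) over $j$ and use (B1):
$$\epsilon^2\gtrsim\frac{r'\kappa^2}{m^2}\min(\mu,\alpha)^2\gtrsim\min\Big\{\frac{\kappa^2}{r'},\ \frac{\alpha^2\kappa^2r'}{m^2}\Big\}.$$
The constants here do not depend on $c_2$, and $\kappa^2/r'\ge\epsilon^2/c_2$. For small enough $c_2$, the minimum must therefore be its second entry. With $c_2$ now fixed, $r'\gtrsim\min(r,\kappa^2/\epsilon^2)$, and so
$$\frac1\alpha\gtrsim\frac{\kappa\sqrt{r'}}{m\epsilon}\gtrsim\min\Big\{\frac{\kappa\sqrt r}{m\epsilon},\frac{\kappa^2}{m\epsilon^2}\Big\}.$$

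If the rule is conditionally unbiased, the variables $M_j^t-\mu$ are martingale differences. Since $(M_j^t)^2\ge M_j^t$, their variance is at least $\mu-\mu^2\ge\mu/2$. With $\ell=\lfloor1/\alpha\rfloor$, summing (B3) over $j$ gives $\epsilon^2\gtrsim\alpha\kappa^2\min(r',m)/m^2$. Writing $Z=\kappa^2/(m\epsilon^2)$, we get
$$\frac1\alpha\gtrsim\min\Big\{\frac{\kappa^2r}{m^2\epsilon^2},\ Z^2,\ Z\Big\}.$$
The entry $Z^2$ can be removed, because $Z^2\ge Z$ when $Z\ge1$, and $1/\alpha\ge Z$ otherwise.

**Client drift.** Let $N\ge2$. A local step acts on each of $v_1,v_2$ by a map with slopes in $[1-\eta L,1]$. The displacement of each coordinate after $N$ steps is therefore a $\nu$-Lipschitz function of its starting value.

From $(0,0)$, one coordinate stays nonnegative and the other nonpositive. For either sign $\varsigma_i$, their sum after $N$ steps is $-\Omega$, where
$$\Omega=\frac{\eta\kappa}2\sum_{j<N}\big[(1-\eta L/2)^j-(1-\eta L)^j\big].$$
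For $1\le j\le J:=\min\{N-1,\lceil1/(2\eta L)\rceil\}$, the bracket is at least $j\frac{\eta L}2(1-\eta L)^{j-1}\ge j\eta L/4$. Since $\eta LJ\ge\nu/2$, we have $\Omega\ge\kappa\nu^2/(64L)$.

Let $s_t=v_1^t+v_2^t$ and $h_t=|v_1^t|+|v_2^t|$ at the global iterates. Whichever clients are selected,
$$s_{t+1}\le s_t-\eta_g\Omega+\eta_g\nu h_t.$$
Sum over $\ell=\lfloor1/\alpha\rfloor$ consecutive rounds and divide by $\ell\eta_g\nu\ge1/2$:
$$\frac\Omega\nu\le2(h_t+h_{t+\ell})+\frac1\ell\sum_{l<\ell}h_{t+l}.$$
Taking root mean squares as in Section B.2 gives $\Omega/\nu\lesssim\|h\|_T$. Since $|f'(v)|\ge L|v|/2$, we have $\|h\|_T\lesssim\epsilon/L$. Thus $\nu\lesssim\epsilon/\kappa$, and
$$\frac1\alpha\ge\frac1{\eta_g\nu}\gtrsim\frac\kappa{\eta_g\epsilon}.$$

Adding the three bounds gives $1/\alpha\gtrsim X$ for both classes of rules. ∎
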